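# Interpolating Arithmetic Read-Once Formulas Deterministically in Logarithmic Parallel Time

Claude

*Autonomous unpublished manuscript*

## Abstract

An arithmetic read-once formula combines constants and variables by $+,-,\times,\div$ and uses no variable twice. Bshouty and Cleve gave a randomized algorithm that interpolates such formulas in $O(\log^2 n)$ parallel steps over fields with at least $3(n^2+3n-2)$ elements. We give a *deterministic* algorithm that takes $O(\log n)$ steps with polynomially many processors and asks all of its queries in one round. For any fixed $\varepsilon>0$, it works over every field with more than $4n^{1+\varepsilon}$ elements. Its main ingredient is an explicit polynomial-size hitting set for read-once formulas with division. With randomization, we obtain $O(\log n)$ steps over fields of size $\Omega(n/\log n)$, which matches the known lower bound on the field size.

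## 1 Introduction

To interpolate a formula is to recover it, up to equivalence, from its values at points of our choice. We study this problem for arithmetic read-once formulas (AROFs) on $n$ variables over a field $K$, with division allowed.

Bshouty, Hancock and Hellerstein [BHH95] interpolate AROFs over large fields in randomized polynomial time. They also show, nonconstructively, that deterministic algorithms exist in characteristic zero. Bshouty and Cleve [BC98] give a randomized parallel algorithm. As they report, polylogarithmic time with polynomially many processors is impossible over fields of size $o(n/\log n)$.

For formulas *without* division, Shpilka and Volkovich [SV14] give a deterministic quasi-polynomial-time algorithm, and Minahan and Volkovich [MV18] achieve polynomial time. With division, the best explicit bounds that we know over general fields are quasi-polynomial. They come from larger classes that contain the numerators of AROFs, namely read-once oblivious branching programs [AGKS15] and read-once determinants (see [ACG+26]). The polynomial-size hitting sets of [BLM+26] for commutative polynomials require a small space of partial derivatives, which already excludes $x_1\cdots x_n$. In characteristic zero, repeated squaring also yields test points [K97], but they have exponentially many bits.

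We remove the randomness from the theorem of [BC98], and we reduce both its running time and its field size.

| | Type | Field size | Steps | Processors | Queries |
|---|---|---|---|---|---|
| [BC98] | randomized | $\ge 3(n^2+3n-2)$ | $O(\log^2 n)$ | $O(n^4)$ | $O(n^3)$ |
| Theorem 13 | **deterministic** | $>4n^{1+\varepsilon}$ | $O(\log n)$ | $n^{O(1)}$ | $n^{O(1)}$ |
| Theorem 14 | randomized | $\Omega(n)$ | $O(\log n)$ | $O(n^4)$ | $O(n^2)$ |
| Theorem 14 | randomized | $\Omega(n/\log n)$ | $O(\log n)$ | $n^{O(1)}$ | $n^{O(1)}$ |

The results hold in every characteristic, and no query uses an extension field. The exponent in Theorem 13 is large and depends on $\varepsilon$. We do not know whether its field size can be lowered to $\Theta(n/\log n)$.

Our hitting set lies on curves made of $O(\log n)$ layers, as in the generator of [SV14]. Choosing the layers independently would cost $\Theta(\log^2 n)$ bits. We instead let successive layers use successive truncations of one real number. After balancing the formula in the manner of Brent [B74], we show that each piece forbids only a constant number of values of this number at each stage. A constant number of new bits per layer is then enough.

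The analysis adapts the basis isolation idea of [AGKS15]. A constant loss per level of recursion was achieved in [GKS17] for constant-width programs with a known variable order. Avoiding points by nested intervals is familiar from Schmidt's games [S66], and our final estimate is a delay-sequence argument as in [U84].

## 2 Identification with queries

The target is an AROF $f$ over $K$ whose variables are among $x_1,\dots,x_n$, where $n\ge2$. A membership query at $a\in K^n$ returns $f(a)$. As in [BHH95, BC98], this is an element of $K$, or $\infty$ (for $1/0$), or ERROR (for $0/0$). The algorithm must output an AROF over $K$ that computes the same rational function.

We use an oracle EREW PRAM with unit cost for field operations and for operations on $O(\log n)$-bit integers. The machine is given a polynomially long list of distinct field elements, or all of $K$ if $K$ is smaller than that. We call a list *explicit* if it can be produced, without queries, in $O(\log n)$ steps with $n^{O(1)}$ processors.

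As in [BHH95], square roots are available. More exactly, we may find the roots of a quadratic that splits over $K$, which also covers characteristic 2. This operation is used only in the last step, to rewrite the output in the standard basis.

Throughout, $\ell=\lceil\log_2 n\rceil$.

## 3 Preliminaries

We use the modified basis of [BHH95]. Every nonconstant AROF can be written with variables at its leaves, binary gates $+$ and $\times$, and unary gates $(ay+b)/(cy+d)$ with $ad-bc\ne0$. We call these unary functions *Möbius maps*. Each of them is computable by an AROF.

We keep numerators and denominators separately. For $z=(p,q)^T$ and $Y=(Y_1,Y_2)^T$, put
$$G_+(z)=\begin{pmatrix}q&p\\0&q\end{pmatrix},\quad G_\times(z)=\begin{pmatrix}p&0\\0&q\end{pmatrix},\quad \chi_+(Y)=Y_2^2,\quad \chi_\times(Y)=Y_1Y_2 .$$
From now on, an AROF is a vector of polynomials of the form
$$A\,(x_i,1)^T\qquad\text{or}\qquad A\,G_\star(z)\,v,$$
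where $A\in GL_2(K)$, $\star\in\{+,\times\}$, and $z,v$ are AROFs on disjoint sets of variables. Constant targets are treated in Section 5.3.

We call $z$ and $v$ the *inputs* of the gate. The subformulas of an AROF are the AROF itself and the inputs of all its gates, so there are at most $2n-1$ of them. We write $\mathrm{var}(u)$ for the set of indices of the variables of $u$. If $f=(p,q)^T$, then $p$ and $q$ are multilinear, and the oracle returns $p(a)/q(a)$.

**Property 1** Write $G=G_\star$ and $\chi=\chi_\star$.

1. $G(z)v=G(v)z$ and $G(z')G(z)=G(G(z')z)$.
2. $\det G(z)=\chi(z)$ and $\chi\circ G(z)=\chi(z)\,\chi$.
3. If $A\in GL_2(K)$ and $\chi_{\star'}\circ A$ is proportional to $\chi_\star$, then $\star'=\star$, and there is an $A'\in GL_2(K)$ with $G(z)A=A\,G(A'z)$ for all $z$.

**Proof:** Parts 1 and 2 are direct computations. In part 3 the types agree, because a square is not a product of two independent linear forms. If $\star=+$, then $A$ is upper triangular, with diagonal $(a,d)$ say, and we take $A'=\mathrm{diag}(d/a,1)$. If $\star=\times$, then $A$ is diagonal or antidiagonal, and we take for $A'$ the identity or the coordinate swap, respectively. $\square$

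A *context* is a matrix
$$\Phi=A_rG_rA_{r-1}\cdots A_1G_1A_0,\qquad G_j=G_{\star_j}(z_j),\tag{1}$$
where $r\ge0$, each $A_j\in GL_2(K)$, and the $z_j$ are AROFs on disjoint sets of variables. It describes a path in a formula together with the inputs that enter the path from the side.

For an AROF $u=(p,q)^T$ and a context $\Phi$, define
$$D_i(u)=\det(\partial_iu,\,u)=q\,\partial_ip-p\,\partial_iq,\qquad D_i(\Phi)(Y)=\det\big((\partial_i\Phi)Y,\ \Phi Y\big).$$
Thus $D_i(\Phi)$ is a quadratic form in $Y$. We identify it with the column of its three coefficients. The next property follows directly from the definitions.

**Property 2** We have $D_i(G_\star(z))=D_i(z)\,\chi_\star$. If $\Psi$ is a context or an AROF that shares no variable with the context $\Phi$, then
$$D_i(\Phi\Psi)=\begin{cases}\det\Phi\cdot D_i(\Psi)&\text{if } i\in\mathrm{var}(\Psi),\\ D_i(\Phi)\circ\Psi&\text{if } i\in\mathrm{var}(\Phi).\end{cases}$$

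Let $f=(p,q)^T$ and $a\in K^n$. An input $z$ of a $\star$ gate is *admissible* at $a$ if $\chi_\star(z(a))\ne0$. The formula $f$ itself is admissible if $q(a)\neq0$. We call $a$ a *total justifying assignment* if all subformulas of $f$ are admissible at $a$. We call $x_i$ *sensitive* at $a$ if $D_i(f)(a)\ne0$.

**Lemma 1:** Suppose that $f(a)\in K$. Then $a$ is total justifying if and only if every variable of $f$ is sensitive at $a$. Moreover, if $a'$ differs from $a$ exactly in coordinate $i$, then $x_i$ is sensitive if and only if $f(a')\notin\{f(a),\mathrm{ERROR}\}$.

**Proof:** Let $i\in\mathrm{var}(f)$. By Properties 1 and 2, $D_i(f)$ is a nonzero constant times the product of $\chi_\star(z)$ over the side inputs $z$ of the path from $x_i$ to the root. Every input of a gate is a side input for some $i$. This proves the first claim.

With the other variables fixed at $a$, the vector $f$ equals $C(x_i,1)^T$ for a matrix $C$ with $\det C=D_i(f)(a)$. If $C$ is invertible, the restriction is a Möbius map and hence injective. Otherwise the image of $C$ is spanned by $(p(a),q(a))^T$. $\square$

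## 4 Collapsing and Splitting of Formulas

Write $\chi_j=\chi_{\star_j}$. The context (1) is *reduced* if, for $2\le j\le r$, the form $\chi_j\circ A_{j-1}$ is not proportional to $\chi_{j-1}$. In the language of [BHH95, BC98], no two consecutive gates are collapsible.

If the condition fails at $j$, then Property 1 gives
$$G_jA_{j-1}G_{j-1}=A_{j-1}\,G\big(G(A'z_j)z_{j-1}\big),$$
which lowers $r$ by one. Hence every context can be written in reduced form without changing the matrix.

A *piece* is an AROF or a reduced context, and its size is its number of variables. AROFs of size 1 and contexts of size 0 have no children. Every other piece, of size $m$, has three *children*, chosen as follows.

- For an AROF $u$, take the lowest gate with more than $m/2$ variables below it. This gives $u=\Phi\,G_\star(z)\,v$, where we write $\Phi$ in reduced form. The children are $\Phi,z,v$, each of size at most $m/2$.
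- For a reduced context (1), choose $j$ so that $z_1,\dots,z_{j-1}$ together have at most $m/2$ variables, and so do $z_{j+1},\dots,z_r$. This gives $\Phi=\Phi''G_j\Phi'$ with $\Phi',\Phi''$ reduced. The children are $\Phi'',z_j,\Phi'$.

Every $z_j$ in (1) is a proper descendant of $\Phi$ in the resulting tree of pieces.

**Lemma 2:** The tree of pieces of an AROF has height at most $2\ell$.

**Proof:** By induction on $m\ge1$, the height is at most $2\log_2m$ for an AROF of size $m$, and at most $2\log_2m+1$ for a context of size $m$. For each $m$, treat AROFs first. $\square$

## 5 Parallel Learning Algorithm

The algorithm has three parts. We first produce a list of points that contains a total justifying assignment; this is the main task. We then determine the skeleton by changing at most two coordinates of that assignment at a time. The same queries also determine all the constants.

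### 5.1 Finding a Total Justifying Assignment

Put
$$b=2^{10},\qquad L=5\ell+1,\qquad N_k=64^k\,n .$$
A *seed* is a sequence of digits $\sigma_1,\dots,\sigma_L\in\{0,\dots,b-1\}$. For $0\le k\le L$, let
$$\delta_k=\sum_{j=1}^k\sigma_jb^{-j},\qquad I_k=[\delta_k,\ \delta_k+b^{-k}).$$
These intervals are nested in $[0,1)$. With $s$ an indeterminate, define the curve $\gamma_k$ by
$$(\gamma_k)_i=\sum_{j=0}^{k}s^{\,N_j+i\delta_j}\qquad(1\le i\le n).$$

The *order* of a polynomial in $s^{1/b^L}$ is its least exponent of $s$, and the order of $0$ is $\infty$. Orders extend to quotients in the usual way. For $P\in K[x_1,\dots,x_n]$, let $\nu_k(P)$ be the order of $P(\gamma_k)$. It is nonnegative and additive over products. All exponents in $\gamma_k-\gamma_{k-1}$ are at least $N_k$, so
$$\min(\nu_k(P),N_k)=\min(\nu_{k-1}(P),N_k).\tag{2}$$

We shall show in Theorem 5 that, for most seeds, the numerator of a given AROF does not vanish on $\gamma_L$. Extending the field does not affect this claim, so until then we take $K$ algebraically closed.

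Let $\pi$ be a piece with $S=\mathrm{var}(\pi)\neq\emptyset$. Let $D(\pi)$ be the matrix with columns $D_i(\pi)$ for $i\in S$. It has one row or three rows. Let $\rho\in\{1,2,3\}$ be its rank over $K(x_1,\dots,x_n)$. For a set $R$ of $\rho$ rows and a set $B$ of $\rho$ columns, let $\Delta_{R,B}$ be the corresponding minor.

**Definition:** A piece $\pi$ is *ready at time $k$* if its children are ready at time $k$ and the following conditions hold.

(a) If $S\ne\emptyset$, there are $R$ and $B$ such that $\nu_k(\Delta_{R,B})\le2N_k$ and
$$\nu_k(\Delta_{R,B-i+j})+j\delta>\nu_k(\Delta_{R,B})+i\delta\qquad\text{for all }i\in B,\ j\in S\setminus B,\ \delta\in I_k.\tag{3}$$
We call the members of $B$ the *leaders* of $\pi$.

(b) If $\pi$ is a context, then $\nu_k(\det\pi)\le2N_k$. If $\pi=(p,q)^T$ is an AROF, then $\nu_k(\alpha p+\beta q)\le2N_k$ for every nonzero $(\alpha,\beta)\in K^2$.

Pieces without children are ready at time 0. Since $2N_k+n<N_{k+1}$, equation (2) shows that a ready piece stays ready.

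**Lemma 3:** Suppose that $\pi$ has children and that they are ready at time $k$. Put $M=2N_k$. Then some $\rho\times\rho$ minor $\Delta$ of $D(\pi)$ has $\nu_k(\Delta)\le29M$. If $\pi$ is a context, then also $\nu_k(\det\pi)\le4M$.

**Proof:** Write $\nu=\nu_k$. A nonzero binary quadratic form $F$ over $K$ is a product of two linear forms. Therefore, by (b),
$$\nu(F(z))\le2M\quad\text{for every ready AROF }z.\tag{4}$$

If $\pi=\Phi G_\star(z)v$ is an AROF, let $i$ be the leader of $v$. Then $D_i(\pi)=\det\Phi\cdot\chi_\star(z)\,D_i(v)$, so $\nu(D_i(\pi))\le4M$.

Now let $\pi$ be the reduced context (1). Its decomposition into children gives $\nu(\det\pi)\le M+2M+M$. For each $j$, write $\pi=U_jG_jH_j$, where $H_j=A_{j-1}G_{j-1}\cdots A_0$. Both $\det U_j$ and $\det H_j$ divide $\det\pi$, so each has $\nu\le4M$.

Put $Q_j=\chi_j\circ H_j$. By Property 2,
$$D_i(\pi)=\det U_j\cdot D_i(z_j)\cdot Q_j\qquad\text{for }i\in\mathrm{var}(z_j).$$
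Each $z_j$ is ready. When $i$ is its leader, the factor in front of $Q_j$ has $\nu\le5M$. Hence $Q_1,\dots,Q_r$ have rank $\rho$, and it suffices to find a $\rho\times\rho$ minor of these columns with $\nu\le14M$.

If $r=1$, then $Q_1$ is a nonzero constant form and we are done. Let $r\geq 2$. For $2\le j\le r$, put $\psi_j=\chi_{j-1}\circ A_{j-1}^{-1}$. Since $\pi$ is reduced, the constant forms $\psi_j$ and $\chi_j$ are independent. By Property 1, $\psi_j\circ H_j=\det G_{j-1}\cdot Q_{j-1}$. Composition with $H$ acts on binary quadratic forms with determinant $(\det H)^3$. So, for every quadratic form $\eta$,
$$\det G_{j-1}\cdot\det(Q_{j-1},Q_j,\eta\circ H_j)=(\det H_j)^3\det(\psi_j,\chi_j,\eta).\tag{5}$$

Choose a constant $\eta$ that completes $\psi_j,\chi_j$ to a basis. The right side of (5) then has $\nu\le12M$. Expanding the left side along its third column shows that some $2\times2$ minor of $(Q_{j-1},Q_j)$ has $\nu\le12M$. Thus any two consecutive columns $Q_{j-1},Q_j$ are independent, and the case $\rho=2$ is settled.

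If $\rho=3$, then some three consecutive columns $Q_{j-1},Q_j,Q_{j+1}$ are independent, since otherwise all columns would lie in the span of $Q_1,Q_2$. Apply (5) with $\eta=\chi_{j+1}\circ(A_jG_j)$, so that $\eta\circ H_j=Q_{j+1}$. Now $\det(\psi_j,\chi_j,\eta)$ is a quadratic form over $K$ in the two entries of $z_j$, and it is nonzero by (5). By (4) it has $\nu\le2M$. Therefore $\nu(\det(Q_{j-1},Q_j,Q_{j+1}))\le14M$. $\square$

The next lemma is the reason that one digit per layer is enough.

**Lemma 4:** Suppose that $\pi$ has children and that they are ready at time $k-1$. There is a set of at most 34 real numbers, determined by $\pi$ and $\sigma_1,\dots,\sigma_{k-1}$, such that $\pi$ is ready at time $k$ whenever $I_k$ avoids this set.

**Proof:** Write $\nu=\nu_{k-1}$ and $\gamma=\gamma_{k-1}$. Let $T$ be the union of the leader sets of the children. Then $|T|\le7$ if $\pi$ is a context, and $|T|\le5$ if $\pi$ is an AROF.

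*Step 1: only the columns in $T$ matter.* In each child, Cramer's rule expresses every column in terms of the leader columns, and (3) bounds the orders of the coefficients. By Property 2, the columns of $D(\pi)$ that belong to one child are the images of that child's columns under a single linear map with polynomial entries. Hence, for each $j\in S\setminus T$,
$$D_j(\pi)(\gamma)=\sum_{i\in T}c_{ji}\,D_i(\pi)(\gamma),\qquad \mathrm{ord}(c_{ji})+j\delta>i\delta\ \text{ for all }\delta\in I_{k-1}.\tag{6}$$

Let $R$ be the row set of the minor given by Lemma 3. For each $\rho$-subset $B$ of $S$, put
$$\omega_B(\delta)=\nu(\Delta_{R,B})+\delta\sum_{i\in B}i .$$
By Lemma 3, for $\delta\in I_{k-1}$,
$$\min_B\omega_B(\delta)\le58N_{k-1}+3n\le61N_{k-1}.\tag{7}$$

Suppose that $\omega_B$ is finite and that $B$ contains some $j\notin T$. By (6),
$$\Delta_{R,B}(\gamma)=\sum_{i\in T\setminus B}\pm c_{ji}\,\Delta_{R,B-j+i}(\gamma).$$
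Some term on the right has order at most $\nu(\Delta_{R,B})$. For the corresponding $i$, we get $\omega_{B-j+i}<\omega_B$ on $I_{k-1}$. So at every point of $I_{k-1}$, all minimizers in (7) are subsets of $T$.

*Step 2: condition (a).* Mark each $\delta\in I_{k-1}$ at which two functions $\omega_B$ of different slopes both attain the minimum. These points are breakpoints of the minimum of at most $\binom73=35$ linear functions. So there are at most 34 of them, and at most 4 when $\pi$ is an AROF.

Suppose that $I_k$ contains no marked point. Then a set $B$ that is a minimizer at $\delta_k$ is a minimizer throughout $I_k$. Each $B-i+j$ has a different slope, so it is a minimizer nowhere in $I_k$. This gives (3) with $\nu$ in place of $\nu_k$. By (7), $\nu(\Delta_{R,B})+n<N_k$, so (2) gives condition (a) at time $k$.

*Step 3: condition (b).* For a context, this follows from Lemma 3 and (2).

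Let $\pi=(p,q)^T$ be an AROF. Since $D_i(\pi)=q\,\partial_ip-p\,\partial_iq$, inequality (7) gives $\min(\nu(p),\nu(q))<N_k$. Multiplying $\pi$ by a matrix in $GL_2(K)$ changes neither condition (b) nor any $\nu(D_i(\pi))$. By swapping the entries or cancelling their lowest terms, we may therefore assume that $\nu(q)<\nu(p)$. By (2), $\nu_k(q)=\nu(q)<\nu_k(p)$. Every nonzero combination of $p$ and $q$ thus has order $\nu_k(q)$ or $\nu_k(p)$ on $\gamma_k$. It remains to show that $\nu_k(p)\le2N_k$.

For each $i\in T$ with $\nu(D_i(\pi))$ finite, mark also the solution $\delta$, if there is one, of
$$\nu(D_i(\pi))+N_k+i\delta=\nu(p)+\nu(q).$$
There are now at most 9 marked points. Suppose that $I_k$ avoids them, and let $B=\{i\}$ be the set found in Step 2. Taylor expansion gives
$$q(\gamma)\,p(\gamma_k)-p(\gamma)\,q(\gamma_k)=\sum_{j\in S}D_j(\pi)(\gamma)\,s^{N_k+j\delta_k}+(\text{terms of order at least }2N_k).$$
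By Step 2, the term $j=i$ has strictly smallest order in the sum. So the right side has order
$$e=\nu(D_i(\pi))+N_k+i\delta_k<2N_k .$$
The product $p(\gamma)q(\gamma_k)$ has order $\nu(p)+\nu(q)$, which differs from $e$ because $\delta_k$ is unmarked. Hence $q(\gamma)p(\gamma_k)$ has order at most $e$, and so $\nu_k(p)\le e<2N_k$. $\square$

**Theorem 5:** Let $u=(p,q)^T$ be an AROF over any field. For a uniformly random seed, $p(\gamma_L)=0$ with probability at most $1/(4n^2)$.

**Proof:** Say that a piece with children *stalls at time $k$* if its children are ready at time $k-1$ but it is not ready at time $k$. This event is determined by $\sigma_1,\dots,\sigma_k$. Given $\sigma_1,\dots,\sigma_{k-1}$, the interval $I_k$ is uniform among $b$ disjoint intervals. By Lemma 4, the event has conditional probability at most $34/b<1/16$.

If $p(\gamma_L)=0$, then $\pi_L=u$ is not ready at time $L$. We define $\pi_{L-1},\dots,\pi_0$ so that $\pi_k$ is not ready at time $k$. If some child of $\pi_k$ is not ready at time $k-1$, let $\pi_{k-1}$ be such a child. Otherwise $\pi_k$ stalls at time $k$, and we put $\pi_{k-1}=\pi_k$.

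There are at most $4^L$ possible sequences. By Lemma 2, each of them prescribes stalls at $L-2\ell$ or more distinct times. The probability is therefore at most
$$4^L\cdot16^{-(L-2\ell)}=2^{-2\ell-2}\le\frac1{4n^2}.\qquad\square$$

We now return to an arbitrary field $K$ and pass from curves to points. The treatment of small fields is a simple case of Bshouty's testers [B14].

**Corollary 6:** Let $n\le d\le4n^2$ and $|K|>d$. There is an explicit list $\mathcal H$ of points of $K^n$ with the following property. For any collection of at most $4n$ AROFs whose sizes sum to at most $d$, some point of $\mathcal H$ makes all their numerators nonzero.

**Proof:** Let $P$ be the product of the numerators, so that $\deg P\le d$. Replacing $s$ by $s^{b^L}$ turns $\gamma_L$ into a curve $\Gamma\in K[s]^n$. There are $b^L=n^{O(1)}$ seeds. By Theorem 5 and a union bound, $P(\Gamma)\ne0$ for at least one of them. The degree of $P(\Gamma)$ is at most $E=d\,b^L(N_L+n)=n^{O(1)}$.

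If $|K|>E$, list the values of every $\Gamma$ at $E+1$ distinct field elements.

Otherwise, let $t$ be least with $|K|^t>E$. Then $t=O(1)$ and $|K|^t\le E^2$. For a good seed, some element of the degree-$t$ extension of $K$ is not a root of $P(\Gamma)$. Hence some monic $g\in K[s]$ of degree $t$ does not divide $P(\Gamma)$. Write
$$\Gamma\bmod g=\sum_{j<t}v_js^j,\qquad v_j\in K^n .$$
Then $P(\sum_jv_jy_j)$ is a nonzero polynomial in $y_0,\dots,y_{t-1}$, as the substitution $y_j=s^j$ shows. Its degree is less than $|K|$, so it is nonzero at some $y\in K^t$. List the points $\sum_jv_jy_j$ for all seeds, all monic $g$ of degree $t$, and all $y\in K^t$.

In both cases, repeated squaring computes the points in $O(\log n)$ parallel steps. $\square$

Applied to all subformulas at once, Corollary 6 gives a total justifying assignment over fields of size $O(n^2)$. To lower the field size, we assign the variables in a constant number of stages, chosen by standard nested sampling.

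**Lemma 7:** Fix $0<\varepsilon\le1$. There is an explicit list of chains $\{1,\dots,n\}=S_0\supseteq S_1\supseteq\dots\supseteq S_k=\emptyset$, with $k=O(1)$, that has the following property. For any family of at most $2n$ subsets $W$ of $\{1,\dots,n\}$, some chain satisfies $|W\cap S_j|\le n^\varepsilon$ for all $W$ and $j$ with $W\cap S_{j+1}=\emptyset$.

**Proof:** If $n$ is below a constant depending on $\varepsilon$, remove one element at a time. Otherwise let $k=\lceil4/\varepsilon\rceil$, and let $P$ be a prime in $[n,2n]$. A *sample* is a set
$$\{\,i:\ (gi+h\bmod P)<\lceil Pn^{-\varepsilon/2}\rceil\,\},$$
with $g,h$ uniform modulo $P$. Indices belong to it pairwise independently, with probability between $n^{-\varepsilon/2}$ and $2n^{-\varepsilon/2}$. Let $S_{j+1}$ be the intersection of $S_j$ with the union of $k$ new independent samples.

If $|W\cap S_j|>n^\varepsilon$, Chebyshev's inequality shows that one sample misses $W\cap S_j$ with probability at most $n^{-\varepsilon/2}$. All $k$ samples miss it with probability at most $n^{-2}$. Also,
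$$\Pr[S_k\ne\emptyset]\le n\,(2kn^{-\varepsilon/2})^k\le(2k)^k/n .$$
The total failure probability is at most $(2k+(2k)^k)/n<1$. There are $P^{2k^2}=n^{O(1)}$ outcomes, and we list those with $S_k=\emptyset$. $\square$

**Theorem 8:** Fix $0<\varepsilon\le1$, and let $|K|>4n^{1+\varepsilon}$. There is an explicit list of points of $K^n$ that contains a total justifying assignment for every AROF.

**Proof:** Take $\mathcal H$ from Corollary 6 with $d=\lfloor4n^{1+\varepsilon}\rfloor$. For each chain of Lemma 7 and all $h_0,\dots,h_{k-1}\in\mathcal H$, list the point that agrees with $h_j$ on $S_j\setminus S_{j+1}$ for every $j$.

Given $f$, choose a chain that is good for the variable sets of its subformulas. The *level* of a subformula is the largest $j$ such that it has a variable in $S_j$. It then has at most $n^\varepsilon$ variables in $S_j$.

Suppose that $h_0,\dots,h_{j-1}$ make all subformulas of level less than $j$ admissible. Substitute these values into a subformula $w$ of level $j$. Each maximal fully assigned subformula $z$ of $w$ contributes an invertible constant matrix $G_\star(z)$. So $w$ becomes an AROF of size at most $n^\varepsilon$.

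For $w$ to be admissible, it is enough that both of its entries are nonzero. Each entry is the numerator of an AROF, since we may swap the entries. Level $j$ thus gives at most $4n$ AROFs of total size at most $d$, and Corollary 6 supplies $h_j$. The theorem follows by induction on $j$. $\square$

Random points work over even smaller fields.

**Theorem 9:** Let $X\subseteq K$ have size $m\ge\max(8,4\ell)$. A uniformly random $a\in X^n$ is total justifying for a given AROF with probability at least $2^{-16n/m}$.

**Proof:** For a subformula $w$, let $\mathcal E_w$ be the event that all its proper subformulas are admissible. On this event, $w(a)\neq\mathrm{ERROR}$. Let $h(w)\le\ell$ be the least number of binary gates on a path from the top of $w$ to a leaf. We claim that
$$\Pr[\,w(a)=y\mid\mathcal E_w\,]\le\frac1{m-2h(w)}\qquad\text{for all }y\in K\cup\{\infty\}.$$

This is clear for a leaf. Otherwise let $w$ have inputs $z$ and $v$, with $h(w)=h(z)+1$, and put $m'=m-2h(z)$. At most two values of $z$ are inadmissible. Given $\mathcal E_z$ and the admissibility of $z$, each value of $z$ therefore has probability at most
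$$\frac{1/m'}{1-2/m'}=\frac1{m'-2}.$$
Given $\mathcal E_w$, the inputs $z$ and $v$ are independent. For each admissible value of $v$, the value of $w$ is an injective function of the value of $z$. This proves the claim.

It follows that $\Pr[w\text{ is admissible}\mid\mathcal E_w]\ge1-2/(m-2\ell)\ge1-4/m$. Since disjoint subformulas are independent, the probability that $a$ is total justifying is the product of these conditional probabilities over all $w$. It is at least $(1-4/m)^{2n}\ge2^{-16n/m}$. $\square$

### 5.2 Determining the Skeleton in Parallel

Let $a$ be a total justifying assignment for $f$. For $W\subseteq\mathrm{var}(f)$, let $f_W$ be the rational function obtained from $f-f(a)$ by fixing the variables outside $W$ at $a$. We write $f_i$, $f_{ij}$ and $f_w$ when $W$ is $\{i\}$, $\{i,j\}$ and $\mathrm{var}(w)$, respectively.

For $\lambda,\mu\in K$, put $\alpha=\lambda+\mu$ and $\beta=\lambda\mu$, and define
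$$y\oplus_{\alpha,\beta}y'=\frac{y+y'+\alpha yy'}{1-\beta yy'} .$$
These are the classical rational formal group laws [CM91]. Put
$$\theta(y)=\frac{1+\lambda y}{1+\mu y},\ \ \star=\times\quad\text{if }\lambda\ne\mu;\qquad\theta(y)=\frac{y}{1+\lambda y},\ \ \star=+\quad\text{if }\lambda=\mu.\tag{8}$$
We have $1+\lambda(y\oplus y')=(1+\lambda y)(1+\lambda y')/(1-\beta yy')$, and likewise for $\mu$. In both cases this gives
$$\theta(y\oplus_{\alpha,\beta}y')=\theta(y)\star\theta(y').\tag{9}$$
In particular, $\oplus_{\alpha,\beta}$ is commutative and associative.

**Lemma 10:** Each gate $w$, with inputs $z$ and $v$, has a *label* $(\alpha,\beta)$ of the above form such that $f_w=f_z\oplus_{\alpha,\beta}f_v$.

**Proof:** The context above the gate is invertible at $a$. Viewing $z$ and $v$ as rational functions, we get a Möbius map $\varphi$ with
$$f_w=\varphi(z\star v),\qquad f_z=\varphi(z\star v(a)),\qquad f_v=\varphi(z(a)\star v).$$
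By admissibility, $z(a)$ and $v(a)$ lie in the group $(K,+)$ or $(K^*,\times)$, according to $\star$. Let $g$ be the inverse of $z(a)\star v(a)$ in this group, and put $\theta(y)=\varphi^{-1}(y)\star g$.

Then $\theta(f_w)=\theta(f_z)\star\theta(f_v)$, and $\theta(0)$ is the identity of the group. A Möbius map with $\theta(0)=1$ has the first form in (8). One with $\theta(0)=0$ is a nonzero multiple of the second form. Now apply (9). $\square$

Let $\Lambda(i,j)$ be the label of the lowest common ancestor $\mathrm{lca}(x_i,x_j)$. Fix four distinct nonzero *offsets* in $K$. The *neighbourhood* of $a$ consists of $a$ and all points obtained by adding offsets to one or two of its coordinates. It has $O(n^2)$ points.

**Lemma 11:** Each $f_i$ and each $\Lambda(i,j)$ can be computed in $O(1)$ field operations from the values of $f$ on the neighbourhood of $a$.

**Proof:** The function $f_i$ is a Möbius map, so three of its values determine it.

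Restricting the identity of Lemma 10 gives $f_{ij}=f_i\oplus_{\alpha,\beta}f_j$, where $(\alpha,\beta)=\Lambda(i,j)$. Consider a pair of offsets at which $y=f_i$, $y'=f_j$ and $y''=f_{ij}$ all lie in $K$. We have $yy'\ne0$, since $f_i$ and $f_j$ are injective and vanish at $a$. Hence
$$\alpha+\beta y''=\frac{y''-y-y'}{yy'} .$$
It suffices to show that two of these at most 16 equations have different values of $y''$.

Let $z$ be the input of $\mathrm{lca}(x_i,x_j)$ that contains $x_i$. With the other variables fixed at $a$, it is a Möbius map of $x_i$. At most two offsets for $x_i$ make $z$ inadmissible, and at most one makes $f_i$ infinite. Fix a remaining offset. All side inputs on the path from $x_j$ to the root are then admissible, so $f_{ij}$ is a Möbius map of $x_j$. At least two offsets for $x_j$ make both $f_j$ and $f_{ij}$ finite, and they give different values of $y''$. $\square$

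In the tree of binary gates of $f$, contract every edge that joins two gates with the same label. We call the result the *labelled skeleton*. Adjacent internal nodes now have different labels, and $\Lambda(i,j)$ is still the label of $\mathrm{lca}(x_i,x_j)$.

Such a tree is determined by $\Lambda$ [BD98]. The following rule, similar to the inference step of [BC98], recovers it quickly.

**Lemma 12:** Let $w=\mathrm{lca}(x_i,x_j)$ in the labelled skeleton, let $c=\Lambda(i,j)$, and put
$$O=\{\,l\in\mathrm{var}(f)\setminus\{i,j\}:\ \Lambda(i,l)\ne c\text{ and }\Lambda(j,l)\ne c\,\}.$$
A leaf $x_k$ lies below $w$ if and only if $k\notin O$ and $\Lambda(k,l)\ne c$ for all $l\in O$.

**Proof:** Any leaf below $w$ other than $x_i,x_j$ has $w$ as its lowest common ancestor with $x_i$ or with $x_j$. So no member of $O$ lies below $w$. If $x_k$ lies below $w$, it follows that $k\notin O$ and that $\Lambda(k,l)=\Lambda(i,l)\ne c$ for all $l\in O$.

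Conversely, suppose that $x_k$ is not below $w$ and that $k\notin O$. Then $\mathrm{lca}(x_i,x_k)$ is a proper ancestor of $w$ with label $c$. It therefore lies strictly above the parent $w'$ of $w$. Choose $x_l$ below $w'$ but not below $w$. Then $l\in O$ and $\Lambda(k,l)=c$. $\square$

**Algorithm SKELETON**

1. In parallel for all pairs $i,j$, compute $\Lambda(i,j)$ by Lemma 11.
2. In parallel for all pairs $i,j$, compute the set of leaves below $\mathrm{lca}(x_i,x_j)$ by Lemma 12.
3. Add the singletons, and keep one copy of each set, with its label.
4. Make the parent of each set its smallest proper superset, if it has one.

Any two of these sets are nested or disjoint, so a set is identified by its least element and its size. Each step consists of a constant number of broadcasts, conjunctions, sums and minima over $O(n^4)$ items. The algorithm therefore takes $O(\log n)$ steps with $O(n^4)$ processors.

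### 5.3 Determining the Formula from its Skeleton

Place $f_i(x_i)$ at leaf $i$ of the labelled skeleton. Let each internal node with label $(\alpha,\beta)$ combine its children by $\oplus_{\alpha,\beta}$, and add $f(a)$ at the root. By Lemma 10, commutativity and associativity, the result computes $f$.

To return to the standard basis, find at each internal node the roots $\lambda,\mu$ of $X^2-\alpha X+\beta$. They lie in $K$ by Lemma 10. With $\theta$ and $\star$ as in (8), replace the node by
$$\theta^{-1}\big(\theta(y_1)\star\cdots\star\theta(y_r)\big),$$
where $y_1,\dots,y_r$ are its children. Each child is used once, so we obtain an AROF. All nodes are treated in parallel.

**Algorithm INTERPOLATE**$(\mathcal L)$

1. In one round, query the neighbourhoods of all points in the list $\mathcal L$.
2. Among the points $a\in\mathcal L$ with $f(a)\in K$, choose one with the most sensitive variables, using the test in Lemma 1.
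3. If no variable is sensitive at $a$, output the constant $f(a)$. Otherwise run SKELETON on the sensitive variables, and output the formula described above.

A constant target is clearly identified. For any other target, suppose that $\mathcal L$ contains a total justifying assignment. By Lemma 1, the chosen point is then total justifying, and its sensitive variables are exactly the variables of $f$. So the output is correct.

The algorithm makes $O(|\mathcal L|n^2)$ queries and takes $O(\log(n|\mathcal L|))$ steps with $O(|\mathcal L|n^3+n^4)$ processors. Taking for $\mathcal L$ the list of Theorem 8 gives our main result.

**Theorem 13:** For every fixed $\varepsilon>0$, there is a deterministic algorithm that exactly interpolates AROFs on $n$ variables over any field with more than $4n^{1+\varepsilon}$ elements. It asks one round of membership queries and takes $O(\log n)$ steps on an EREW PRAM with $n^{O(1)}$ processors. $\square$

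Alternatively, let $\mathcal L$ consist of $\tau=\lceil2^{16n/m}\rceil$ independent random points as in Theorem 9. It contains a total justifying assignment with probability at least $1-(1-1/\tau)^\tau>1/2$.

**Theorem 14:** Let $|K|\ge m\ge\max(8,4\lceil\log_2n\rceil)$, and put $\tau=\lceil2^{16n/m}\rceil$. AROFs on $n$ variables over $K$ can be exactly interpolated with probability at least $1/2$, using one round of $O(\tau n^2)$ queries, $O(\log(\tau n))$ steps and $O(\tau n^3+n^4)$ processors. $\square$

If the number of variables of $f$ is known, for instance if $f$ uses all $n$, then Lemma 1 detects every failure and the algorithm is Las Vegas.

For $|K|=\Omega(n)$ we may take $\tau=O(1)$, which gives $O(\log n)$ steps, $O(n^4)$ processors and $O(n^2)$ queries. For $|K|=\Omega(n/\log n)$ we may take $\tau=n^{O(1)}$. Together with the lower bound recalled in Section 1, this shows that the field size needed for efficient randomized parallel interpolation is $\Theta(n/\log n)$.
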